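# A Short Proof of Asymptotic Normality for Logistic Regression on Matrix Masked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nghiem, Ding and Wu introduced a corrected least squares estimator of logistic regression slopes for data protected by matrix masking and Gaussian noise. Their main theorem states that it is consistent and asymptotically normal whenever the noise level $\sigma$ satisfies $\sigma^4/n\to0$. We give a short proof, based on an exact identity that expresses the estimation error through a single corrected moment matrix. The leading term is an average of products in which one factor is exactly Gaussian. The proof needs only second moments of the confounders, allows the covariate and response noise to grow at unrelated rates, and gives the sandwich covariance in closed form.

## 1 Introduction

Privacy protection changes the form in which data reach the analyst. Matrix masking mixes the records with an orthogonal matrix (Ting et al., 2008; Wu et al., 2017), and the TM²+Noise scheme also adds Gaussian noise. The released response is then real-valued, so the usual logistic likelihood does not apply. Nghiem et al. (2024) addressed this problem under a conditional Gaussian mixture model, using the link between logistic regression and least squares due to Haggstrom (1983). Their Theorem 3.1 is the subject of this paper. Zhao et al. (2026) studied a related problem with a different mechanism, in which the response stays binary.

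The only proof of this theorem that we know of is the original one, given in the appendix and supplementary text of the arXiv source. It has three stages. First, a partitioned matrix inverse and a sequence of covariance calculations identify the logistic slope with a rescaled least squares slope. Secondly, two nonlinear estimating equations are shown to be unbiased. Finally, these equations are Taylor expanded, and their Jacobian is shown to converge to a negative definite matrix. The last stage uses fourth moments of the covariates, and it treats the Taylor remainder and the central limit theorem as in the case of fixed noise.

Our argument draws on several known ideas. Regressing a covariate on the outcome and the confounders to obtain an adjusted odds ratio is the discriminant function approach of Lyles et al. (2009). That the columns of an inverse covariance matrix are rescaled regression coefficients is standard (Lauritzen, 1996), as is subtracting the noise covariance from a moment matrix (Fuller, 1987). Without confounders, Bing et al. (2024, Lemma 1) gave a short derivation of the link between discriminant directions and least squares. Our linearization and variance formula have the same form as those for Gaussian precision matrices; see, for example, Janková and van de Geer (2015). Removing the mask by invariance is taken from Nghiem et al. (2024).

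In this paper, we replace the identification of the slope, the unbiasedness calculations and the Taylor expansion by one exact identity (Lemma 1). One scalar variance calculation (Lemma 2) then gives the covariance and controls the remainder, even though the data are not jointly Gaussian and the noise may diverge. The only limit theorems we need are the law of large numbers and Lindeberg's theorem, together with Slutsky's lemma and the Cramér–Wold device.

## 2 Notations and model setup

Observations are row vectors. The raw records $(X_i^*,Z_i^*,y_i^*)\in\mathbb R^{1\times p}\times\mathbb R^{1\times q}\times\{0,1\}$, $i=1,\dots,n$, are i.i.d. from a fixed distribution satisfying

$$
X_i^*\mid(y_i^*=j,Z_i^*)\sim N(\mu_j+Z_i^*C,\Sigma),\qquad
\operatorname{logit}\Pr(y_i^*=1\mid Z_i^*)=\gamma_0+Z_i^*\gamma_1,\tag{1}
$$

with $\Sigma$ positive definite. By Bayes' rule, $y_i^*$ follows a logistic model given $W_i^*=(X_i^*,Z_i^*)$, in which the coefficient of $X_i^*$ is

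$$\beta_1=\Sigma^{-1}(\mu_1-\mu_0)^\top .$$

Throughout, we assume the two conditions of Nghiem et al. (2024), although compactness will not be used.

**Condition 1.** $Z_i^*$ has finite second moments.

**Condition 2.** The parameters of (1) lie in a compact set, and $\operatorname{Var}(W_i^*)$ is nonsingular.

Let $d=p+q+2$ and $\widetilde W_i^*=(1,W_i^*)$, and let $D^*$ be the $n\times d$ matrix with rows $D_i^*=(\widetilde W_i^*,y_i^*)$. We write $P$ for the $d\times p$ matrix formed by columns $2,\dots,p+1$ of $I_d$, and $e$ for the last column of $I_d$. Thus $D_i^*P=X_i^*$ and $D_i^*e=y_i^*$. The analyst observes

$$
D=(\widetilde W,y)=MD^*+U .
$$

Here $M$ is orthogonal with $M\mathbf 1_n=\mathbf 1_n$. The noise $U$ is independent of $(M,D^*)$, and its rows $U_i$ are i.i.d. $N(0,\Lambda)$ with $\Lambda=\operatorname{diag}(0,\sigma_x^2I_{p+q},\sigma_y^2)$. The noise levels $\sigma_x,\sigma_y\ge0$ are known and may depend on $n$. We put $\sigma=\max(\sigma_x,\sigma_y)$.

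With $J=\operatorname{diag}(0,I_{p+q})$, the corrected least squares estimator is

$$
\hat b=(\widetilde W^\top\widetilde W-n\sigma_x^2J)^{-1}\widetilde W^\top y,\qquad
\hat\phi=\frac{n}{y^\top y-n\sigma_y^2-y^\top\widetilde W\hat b},\qquad
\hat\theta=\hat\phi\,\hat b,\tag{2}
$$

and $\hat\beta_1$ consists of entries $2,\dots,p+1$ of $\hat\theta$. For the population versions, let $b$ minimize $E(y_1^*-\widetilde W_1^*b)^2$, let $1/\phi$ be the minimum value, and set $\theta=\phi b$. These are well defined by the first assertion of Lemma 1 below.

## 3 Methodology

### 3.1 An exact identity for the estimation error

Define the population and corrected moment matrices, and their difference,

$$
G=E(D_1^{*\top}D_1^*),\qquad \widehat G=n^{-1}D^\top D-\Lambda,\qquad \Delta=\widehat G-G .
$$

We use two regressions: that of $y^*$ on the remaining variables, and that of $X^*$ on the remaining variables. Their rescaled coefficients are collected in

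$$
h=\begin{pmatrix}-\theta\\ \phi\end{pmatrix},\qquad
\hat h=\begin{pmatrix}-\hat\theta\\ \hat\phi\end{pmatrix},\qquad
L=\begin{pmatrix}-\mu_0\\ I_p\\ -C\\ \mu_0-\mu_1\end{pmatrix}\Sigma^{-1}.
$$

By definition, $\hat\beta_1=-P^\top\hat h$ and $\beta_1=-L^\top e$. None of $G$, $h$ and $L$ depends on $n$. The following lemma is proved in Appendix A.1.

**Lemma 1.** *The matrix $G$ is positive definite, $Gh=e$, and $GL=P$. Whenever $\widehat G$ is positive definite, the estimator (2) is defined, $\widehat G\hat h=e$, and*

$$
\hat\beta_1-\beta_1=L^\top\Delta\,\hat h.\tag{3}
$$

### 3.2 A Gaussian factor from the conditional mixture model

The estimator depends on the data only through $D^\top D=(D^*+M^\top U)^\top(D^*+M^\top U)$. The columns of $U$ are independent isotropic Gaussian vectors. Hence, given $(M,D^*)$, the matrix $M^\top U$ has the same law as $U$, and we may take $M=I_n$ from now on. The rows $D_i=D_i^*+U_i$ are then i.i.d., and

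$$
\Delta=\frac1n\sum_{i=1}^n\left(D_i^\top D_i-H\right),\qquad H=E(D_1^\top D_1)=G+\Lambda .
$$

Therefore $L^\top\Delta$ is a centered average of the products $(D_iL)^\top D_i$. The factor $D_iL$ is a rescaled residual of model (1) plus noise, so it is Gaussian whatever the law of $Z_i^*$. This gives the following version of the formula of Isserlis (1918), proved in Appendix A.2.

**Lemma 2.** *Let $a\in\mathbb R^p$ satisfy $a^\top L^\top HLa=1$, and put $\xi=D_1La$. Then $\xi$ is standard normal and independent of $(Z_1^*,y_1^*)$. For every $u\in\mathbb R^d$,*

$$
\operatorname{Var}(\xi\,D_1u)=u^\top Hu+(a^\top L^\top Hu)^2\le 2\,u^\top Hu .
$$

### 3.3 Asymptotic normality from masked data

Nghiem et al. (2024) express the limiting covariance through the estimating function

$$
m_1(\theta,\phi)=\begin{pmatrix}\widetilde W_1^\top y_1-Q\theta/\phi\\[4pt]
\dfrac1{2\phi}-\dfrac{y_1^2-\sigma_y^2}{2}+\dfrac{\theta^\top Q\theta}{2\phi^2}\end{pmatrix},
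\qquad Q=\widetilde W_1^\top\widetilde W_1-\sigma_x^2J .
$$

At the true parameter, let $A=E(\nabla m_1)$, which is symmetric, and $B=E(m_1m_1^\top)$. Their covariance is the block $P^\top A^{-1}BA^{-1}P$ of the sandwich matrix. Since $B$ involves fourth moments of $Z_1^*$, which Condition 1 does not provide, we write this block as

$$
V=E(\psi\psi^\top),\qquad \psi=-P^\top A^{-1}m_1 .
$$

This equals $P^\top A^{-1}BA^{-1}P$ whenever $B$ is finite. The next proposition, proved in Appendix A.3, shows that $V$ is always finite. It is the only place where $m_1$ is used.

**Proposition 3.1.** *The matrix $A$ is invertible, and $V$ is the positive definite matrix*

$$
V=s^2\,L^\top HL+(L^\top Hh)(L^\top Hh)^\top,\qquad
s^2=h^\top Hh=\phi+\sigma_x^2\|J\theta\|^2+\sigma_y^2\phi^2.\tag{4}
$$

We can now state the main theorem, whose proof is in Appendix A.4.

**Theorem 3.1** (Nghiem et al., 2024)**.** *Suppose that Conditions 1–2 hold and $\sigma^4/n\to0$. Then $\hat\beta_1$ is defined with probability tending to one, $\hat\beta_1\xrightarrow{p}\beta_1$, and*

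$$
\sqrt n\,V^{-1/2}(\hat\beta_1-\beta_1)\xrightarrow{d}N(0,I_p).\tag{5}
$$

The original statement writes the conclusion as $\sqrt n(\hat\beta_1-\beta_1)\sim N(0,V)$. For fixed noise levels, (5) is exactly convergence in law to $N(0,V)$. For diverging noise, $V$ diverges as well, and (5) gives the normal approximation in every direction on its own scale. These scales can differ. For example, if $\sigma_x=0$, $\sigma_y\to\infty$ and $\beta_1\ne0$, then (4) is of order $\sigma_y^4$ along $\beta_1$ and of order $\sigma_y^2$ in the orthogonal directions.

## 4 Conclusion

Up to sign, the logistic slope and its corrected least squares estimator are the same block of $G^{-1}$ and $\widehat G^{-1}$. Consistency therefore follows from the convergence of one moment matrix, and normality follows from a scalar central limit theorem for products with a Gaussian factor.

Since $h=G^{-1}e$ and $L=G^{-1}P$, formula (4) also shows that $V$ depends only on $G$ and the known noise levels. This suggests standard errors computed from $\widehat G$ alone, whose law would be unaffected by the mask. We leave their comparison with empirical sandwich standard errors for future work.

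## A Appendix

### A.1 Proof of Lemma 1

The matrix $G$ is finite by Condition 1 and (1). Suppose that $D_1^*u=0$ almost surely. Given $W_1^*$, the response takes both values with positive probability, so the last entry of $u$ is zero. Condition 2 then gives $u=0$. Hence $G$ is positive definite.

The residual $y_1^*-\widetilde W_1^*b=D_1^*h/\phi$ is orthogonal in $L^2$ to $\widetilde W_1^*$, and so has inner product $1/\phi$ with $y_1^*$. This says that $Gh=e$. If $\widehat G$ is positive definite, so are its leading $(d-1)\times(d-1)$ block and the corresponding Schur complement $1/\hat\phi$. Thus (2) is defined, and it says that $\widehat G\hat h=e$.

By (1), the residual $\eta=X_1^*-\mu_{y_1^*}-Z_1^*C$ is $N(0,\Sigma)$ and independent of $(Z_1^*,y_1^*)$. With $F=(1,\ \mu_{y_1^*}+Z_1^*C,\ Z_1^*,\ y_1^*)$, the definition of $L$ gives

$$
D_1^*=F+\eta P^\top,\qquad FL=0,\qquad D_1^*L=\eta\Sigma^{-1}.\tag{6}
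$$

Hence $GL=E(D_1^{*\top}\eta)\Sigma^{-1}=P$. Finally,

$$
\hat\beta_1-\beta_1=L^\top e-P^\top\hat h=L^\top\widehat G\hat h-L^\top G\hat h=L^\top\Delta\hat h.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

By (6), $D_1=F+g$, where $g=\eta P^\top+U_1$ is centered Gaussian and independent of $(Z_1^*,y_1^*)$. Since $FL=0$, we have $\xi=gLa$. Also $E\xi^2=a^\top L^\top HLa=1$, which proves the first assertion.

Put $\rho=E(\xi D_1u)=a^\top L^\top Hu$ and $R=D_1u-\rho\xi=Fu+(gu-\rho\xi)$. The variables $gu-\rho\xi$ and $\xi$ are jointly Gaussian and uncorrelated, and the pair is independent of $F$. Hence $R$ is independent of $\xi$, and $ER^2=u^\top Hu-\rho^2$. It follows that

$$
\operatorname{Var}(\xi D_1u)=E\{\rho(\xi^2-1)+\xi R\}^2=2\rho^2+ER^2=u^\top Hu+\rho^2 .
$$

The stated inequality holds because $ER^2\ge0$. $\blacksquare$

### A.3 Proof of Proposition 3.1

Regard $h$ as a function of $(\theta,\phi)$, with Jacobian $S=\operatorname{diag}(-I_{d-1},1)$. Multiplying out gives, for all $\theta$ and all $\phi>0$,

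$$
m_1=T\left\{(D_1^\top D_1-\Lambda)h-e\right\},\qquad
T=\frac1{2\phi^2}\begin{pmatrix}2\phi I_{d-1}&0\\-\theta^\top&-\phi\end{pmatrix}.
$$

At the true parameter $e=Gh$, so the expression in braces is $(D_1^\top D_1-H)h$, which has mean zero. The product rule therefore gives $A=TGS$, a product of invertible matrices. Since $P^\top S=-P^\top$ and $P^\top G^{-1}=L^\top$, we get

$$\psi=L^\top(D_1^\top D_1-H)h .$$

We have $L^\top HL\succeq L^\top GL=L^\top P=\Sigma^{-1}$, so every nonzero $a$ can be rescaled to satisfy the hypothesis of Lemma 2. That lemma with $u=h$ computes $a^\top Va$ and gives the formula for $V$. The formula for $s^2$ follows from $h^\top Gh=h^\top e=\phi$. In particular, $V\succeq\phi\,\Sigma^{-1}$. $\blacksquare$

### A.4 Proof of Theorem 3.1

Put $\omega=1+\sigma$, so that $\|H\|=O(\omega^2)$ and $\omega^2/\sqrt n\to0$.

**Consistency.** The matrix $\widehat G-n^{-1}D^{*\top}D^*$ is the average of the i.i.d. centered matrices $D_i^{*\top}U_i+U_i^\top D_i^*+U_i^\top U_i-\Lambda$. Their entries have variance $O(\omega^4)$, so this average is $O_p(\omega^2/\sqrt n)$. By the law of large numbers, $n^{-1}D^{*\top}D^*\to G$. Hence $\Delta=o_p(1)$. It follows that $\widehat G$ is positive definite with probability tending to one, and that $\widehat G^{-1}=O_p(1)$. Since $\hat h=\widehat G^{-1}e$, consistency follows from (3).

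**Reduction to one dimension.** Fix a unit vector $t\in\mathbb R^p$. Let $a=vV^{-1/2}t$, where $v>0$ is chosen so that $a^\top L^\top HLa=1$, and let $\xi=D_1La$. By (4), $v^2=a^\top Va\ge s^2\ge\phi$. Lemma 1 gives $\hat h=h-\widehat G^{-1}\Delta h$, so (3) becomes

$$
\sqrt n\,t^\top V^{-1/2}(\hat\beta_1-\beta_1)
=\frac{\sqrt n\,a^\top L^\top\Delta h}{v}
-\left(\sqrt n\,a^\top L^\top\Delta\right)\widehat G^{-1}\,\frac{\Delta h}{v}.\tag{7}
$$

By the Cramér–Wold device, it suffices to show that the first term tends in law to $N(0,1)$ and that the second is $o_p(1)$.

**The leading term.** We use the following case of Lindeberg's theorem (van der Vaart, 1998, Proposition 2.27). If $Y_{n1},\dots,Y_{nn}$ are i.i.d. with mean zero and variance one for each $n$, and the family $\{Y_{n1}^2\}$ is uniformly integrable, then $n^{-1/2}\sum_iY_{ni}\xrightarrow{d}N(0,1)$.

With $F$ and $g$ as in Appendix A.2, the first term of (7) is such a normalized sum, with

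$$
Y_{n1}=\frac{a^\top\psi}{v}=\frac{\xi\,Fh}{v}+\frac{\xi\,gh}{v}-\frac{E(\xi D_1h)}{v}.
$$

This variable has mean zero and variance one. Each of its three parts has uniformly integrable squares:

- The first is bounded by $|\xi Fh|/\sqrt\phi$. As $\xi$ is standard normal and independent of $F$, this bound is square integrable and its law does not depend on $n$.
- The second is a product of two centered normal variables of variance at most one, because $E(gh)^2\le s^2\le v^2$. Its fourth moment is therefore bounded.
- The third is a constant of absolute value at most $s/v\le1$.

Hence the first term of (7) tends in law to $N(0,1)$.

**The remainder.** Applying Lemma 2 to each coordinate vector $u$ gives $\sqrt n\,a^\top L^\top\Delta=O_p(\omega)$. It is therefore enough to show that

$$
\omega\|\Delta h\|/s=o_p(1).\tag{8}
$$

If $J\theta\ne0$, then $\omega/s$ is bounded by (4), and (8) follows from $\Delta=o_p(1)$.

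If $J\theta=0$, the population regression has only an intercept, so $D_1h=\phi(y_1^*-Ey_1^*+U_{1d})$, where $U_{1d}\sim N(0,\sigma_y^2)$ is the response noise. Since $y_1^*$ is binary and $U_1$ is Gaussian and independent of $D_1^*$,

$$
nE\|\Delta h\|^2\le E\|D_1^\top D_1h\|^2
\le2\phi^2E\left\{(\|D_1^*\|^2+\|U_1\|^2)(1+|U_{1d}|)^2\right\}
=O\{\omega^2(1+\sigma_y)^2\}.
$$

By (4), $1+\sigma_y=O(s)$. Thus the left side of (8) is $O_p(\omega^2/\sqrt n)=o_p(1)$, which completes the proof. $\blacksquare$
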